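# The Shape and the Size of the Set of $P_*(\kappa)$-Pairs in Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much larger the class of $P_*(\kappa)$-horizontal linear complementarity problems is than the monotone class. Up to row operations, the $P_*(\kappa)$-pairs of order $n$ form a subset of a Grassmannian. We show that this subset is homeomorphic to a closed ball, and we estimate its invariant measure $p_n(\kappa)$, which is the probability that a Gaussian pair is a $P_*(\kappa)$-pair. The monotone pairs have measure $2^{-n^2/2+O(n)}$. We prove that the upper and lower limits of $n^{-2}\log(p_n(\kappa)/p_n(0))$, as $n\to\infty$, both equal $(2/\pi+o(1))\kappa$ as $\kappa\to0$. For large $n$, the union of all the classes has measure between $(16/31)^{n^2/2+o(n^2)}$ and $e^{-cn^2}$. In contrast, the pairs that become monotone after a diagonal rescaling have measure only $2^{-n^2/2+O(n\log n)}$. Hence, for every fixed $\kappa>0$ and large $n$, the fraction of $P_*(\kappa)$-pairs that are rescaled monotone pairs is exponentially small in $n^2$.

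**Keywords:** Horizontal linear complementarity problem, $P_*(\kappa)$-pair, handicap, diagonal rescaling, Grassmannian.

## 1 Introduction

The $P_*(\kappa)$-matrices were introduced by Kojima et al. [2] in order to carry interior-point methods (IPMs) beyond monotone linear complementarity problems (LCPs). Väliaho [4] proved that their union over all $\kappa$ is the class of sufficient matrices of Cottle, Pang and Venkateswaran [3]. The notion extends to the matrix pairs of horizontal LCPs (HLCPs) [5]. Asadi and Mansouri [1] gave a full-Newton step infeasible IPM for every $P_*(\kappa)$-HLCP and tested it on monotone examples. This raises the question of how many problems are gained by allowing $\kappa>0$.

Part of the gain is only apparent, because a change of units in the variables can destroy monotonicity. For example, the triangular matrices studied by de Klerk and E.-Nagy [6] need an exponentially large $\kappa$, but a diagonal rescaling makes them positive definite. Recently, E.-Nagy and Végh [7] introduced the optimized handicap, which is the infimum of $\kappa$ over all rescalings. They solved the LCP in time polynomial in this number and the input size. Ma, Végh and Vladu [8] improved the dependence of IPMs on $\kappa$ and proved that recognizing sufficient matrices is coNP-complete. It is classical that some $P$-matrices cannot be rescaled to positive semidefinite ones (see [9]). Individual examples, however, do not tell whether this is the rule or the exception, and we know of no published comparison of the measures of these classes.

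In this paper we make such a comparison. The horizontal form is well suited to it. A pair matters only through its null space, and the $n$-dimensional subspaces of $\mathbb R^{2n}$ carry a unique rotation-invariant probability measure. Let $p_n(\kappa)$ be the measure of the $P_*(\kappa)$-pairs. The value $p_n(0)$ is given by the known law of the largest principal angle between random subspaces (cf. [10]). That law and the standard norm estimate for the Newton direction place $n^{-2}\log(p_n(\kappa)/p_n(0))$, for large $n$, only somewhere between $0$ and $\kappa+o(1)$. We show that the true value is $2\kappa/\pi$ to first order in $\kappa$, where $n\to\infty$ first. We also show that the union of all the classes has measure $e^{-\Theta(n^2)}$.

Rescaling, on the other hand, does not change the exponent of the monotone class. So for every fixed $\kappa>0$ and large $n$, almost all $P_*(\kappa)$-pairs have an optimized handicap bounded away from zero.

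Several of our tools come from elsewhere. The Cayley transform was used for $P$-matrices by Rump [11]. Proving that a subset of a Grassmannian is a ball by contracting it into its interior follows Galashin, Karp and Lam [12]. Lemma 4.1 is the net argument from Milman's proof of Dvoretzky's theorem (see [13]). We count real eigenvalues as Edelman, Kostlan and Shub [14] do. Rescaling is handled by the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [15], which Bobkov [16] used to find the position of a convex body with the largest Gaussian measure.

Section 2 introduces coordinates for pairs and their distribution. Section 3 determines the shape of the set of $P_*(\kappa)$-pairs and collects some tools. Small values of $\kappa$ are analyzed in Section 4, and unbounded values in Section 5. Section 6 treats rescaling and states the main results. Section 7 lists some open questions.

We use the following notation. The symbol $\|\cdot\|$ stands for the 2-norm of a vector or a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $e$ for the all-one vector. We put $t_+=\max\{t,0\}$. A vector or matrix is called Gaussian if its entries are independent standard normal variables. Logarithms are natural. The letter $c$ denotes a positive constant that does not depend on $n$ and may change from line to line. In asymptotic statements about $n$, all other parameters are fixed.

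## 2 Preliminaries

### 2.1 The HLCP and its handicap

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $(x,s)\ge0$ with $Qx+Rs=b$ and $x^Ts=0$. The pair $(Q,R)$ is a $P_*(\kappa)$-pair if

$$Qu+Rv=0\quad\Longrightarrow\quad u^Tv+4\kappa\sum_{i=1}^n(u_iv_i)_+\ge0. \tag{1}$$

It is *monotone* if (1) holds with $\kappa=0$. It is a $P_*$-pair, or a $P_*(\infty)$-pair, if (1) holds for some finite $\kappa$. The least such $\kappa\ge 0$ is the *handicap* $\hat\kappa(Q,R)$, and $\hat\kappa(Q,R)=\infty$ if there is none.

A change of units in $x$ and $s$ replaces $(Q,R)$ by $(QD_1,RD_2)$, where $D_1,D_2$ are positive diagonal matrices. The products $u_iv_i$ are then divided by the diagonal entries of $D_1D_2$, so the new handicap depends only on $D_1D_2$. The *optimized handicap* of [7] can therefore be written as

$$\kappa^*(Q,R)=\inf\{\hat\kappa(QD,RD):\ D\text{ positive diagonal}\}.$$

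Every rescaled monotone pair has $\kappa^*=0$.

### 2.2 The matrix of the Newton system

The scaled Newton system of a full-Newton step method has the form $Qd_x+Rd_s=0$, $d_x+d_s=p$. If $R-Q$ is nonsingular, its solution satisfies $d_x-d_s=Cp$, where

$$C=(R-Q)^{-1}(Q+R). \tag{2}$$

We use $C$ as a coordinate for the pair. For $a,y\in\mathbb R^n$ define

$$\omega(a,y)=\sum_{i=1}^n(a_i^2-y_i^2)_+ .$$

Let $\mathcal B_n(\kappa)$ be the set of $n\times n$ matrices $C$ such that

$$\|Ca\|^2-\|a\|^2\le4\kappa\,\omega(a,Ca)\qquad\text{for all }a\in\mathbb R^n, \tag{3}$$

and let $\mathcal B_n(\infty)$ be the union of these sets.

**Lemma 2.1.** *Let $0\le\kappa<\infty$. Then $(Q,R)$ is a $P_*(\kappa)$-pair if and only if $R-Q$ is nonsingular and $C\in\mathcal B_n(\kappa)$. Moreover,*

$$\mathcal B_n(0)=\{C:\|C\|\le1\},\qquad \mathcal B_n(\kappa)\subseteq\{C:\|C\|^2\le1+4\kappa\}. \tag{4}$$

*Proof.* If $(R-Q)u=0$, then (1) applied to $(u,-u)$ gives $u=0$. Now let $R-Q$ be nonsingular, and put $u=a+y$, $v=a-y$. Then $Qu+Rv=0$ means $y=Ca$, and $u_iv_i=a_i^2-y_i^2$. Thus (1) is the same as (3). Finally, (4) follows from $\omega(a,y)\le\|a\|^2$. □

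### 2.3 Random pairs

Let $Q,R$ be independent Gaussian matrices. The null space of $[Q\ R]$ is then distributed by the invariant measure on the Grassmannian of $n$-dimensional subspaces of $\mathbb R^{2n}$. We study

$$p_n(\kappa)=\Pr\big(C\in\mathcal B_n(\kappa)\big),\qquad0\le\kappa\le\infty .$$

Note that $C=A^{-1}B$, where $A=(R-Q)/\sqrt2$ and $B=(Q+R)/\sqrt2$ are again independent Gaussian matrices. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $C$, and put $\lambda_j=\sigma_j^2/(1+\sigma_j^2)$. The next lemma is classical (see [17]).

**Lemma 2.2.** *The density of $C$ is proportional to $\det(I+CC^T)^{-n}$. The unordered numbers $\lambda_j$ have on $[0,1]^n$ the density*

$$f(\lambda)=\frac1{Z_n}\prod_{i<j}|\lambda_i-\lambda_j|\prod_{j}\psi(\lambda_j),\qquad\psi(t)=\frac1{\pi\sqrt{t(1-t)}}, \tag{5}$$

*and $Z_n\ge2^{-n^2}$.*

*Proof.* Substitute $B=AC$, with Jacobian $|\det A|^n$, and integrate over $A$. This gives the first assertion. The singular value decomposition contributes the factor $\prod_{i<j}|\sigma_i^2-\sigma_j^2|$, and the substitution $\sigma_j^2=\lambda_j/(1-\lambda_j)$ gives (5). The function $\psi$ is a probability density with $\iint\log|t-t'|\,\psi(t)\psi(t')\,dt\,dt'=-\log4$. So Jensen's inequality yields $Z_n\ge4^{-n(n-1)/2}$. □

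In particular, the law of $C$ is invariant under transposition and under multiplication by orthogonal matrices on either side. We may therefore write

$$C=U\Sigma V^T,\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n), \tag{6}$$

where $U,V,\Sigma$ are independent and $U,V$ are uniformly distributed orthogonal matrices. Their columns are denoted by $U_j$ and $V_j$.

## 3 The set of $P_*(\kappa)$-pairs

### 3.1 Its shape

**Theorem 3.1.** *For $0\le\kappa<\infty$, the null spaces of the $P_*(\kappa)$-pairs of order $n$ form a subset of the Grassmannian that is homeomorphic to a closed ball of dimension $n^2$.*

*Proof.* The map $C\mapsto\{(a+Ca,a-Ca):a\in\mathbb R^n\}$ is a chart of the Grassmannian. So it suffices to consider $\mathcal B=\mathcal B_n(\kappa)$, which is compact by (3) and (4). Put

$$\Phi(C,a)=\|a\|^2-\|Ca\|^2+4\kappa\,\omega(a,Ca).$$

Let $C\in\mathcal B$, $0\le t<1$ and $\|a\|=1$. Since $\omega(a,tCa)\ge\omega(a,Ca)$, we have $\Phi(tC,a)\ge(1-t^2)\|Ca\|^2$. If $Ca=0$, then $\Phi(tC,a)=1+4\kappa$. Thus $\Phi(tC,\cdot)$ is positive on the unit sphere, and by compactness $tC$ is an interior point of $\mathcal B$.

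Now let $G(C)=\inf\{t>0:C\in t\mathcal B\}$. For $t>0$, the set $\{G\le t\}=t\mathcal B$ is closed and the set $\{G<t\}=t\operatorname{int}\mathcal B$ is open. Hence $G$ is continuous. It is also positively homogeneous, and positive for $C\neq0$. Therefore $C\mapsto G(C)\,C/\|C\|_F$, with $0\mapsto0$, maps $\mathcal B$ homeomorphically onto the Euclidean unit ball. □

### 3.2 The monotone pairs

Let $F_n(t)=\Pr(\max_j\lambda_j\le t)$. Then $\Pr(\|C\|\le r)=F_n\big(r^2/(1+r^2)\big)$.

**Lemma 3.2.** *There is an absolute constant $c_0$ such that*

$$e^{-c_0n}\,t^{n^2/2}\le F_n(t)\le t^{n^2/2},\qquad0<t\le1 .$$

*In particular, $p_n(0)=F_n(1/2)=2^{-n^2/2+O(n)}$.*

*Proof.* Replacing $\lambda$ by $t\lambda$ in the integral of (5), we get

$$F_n(t)=t^{n^2/2}\ \mathbb E\prod_j\Big(\frac{1-\lambda_j}{1-t\lambda_j}\Big)^{1/2}.$$

This proves the upper bound. For the lower bound, note that

$$\prod_j(1-\lambda_j)=\frac{\det(AA^T)}{\det(AA^T+BB^T)}.$$

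The numerator is a product of chi-square variables with $1,\dots,n$ degrees of freedom, so its logarithm has mean at least $\log n!-O(n)$. By the inequalities of Hadamard and Jensen, the logarithm of the denominator has mean at most $n\log(2n)$. One more application of Jensen's inequality gives $\mathbb E\prod_j(1-\lambda_j)^{1/2}\ge e^{-c_0n}$. □

### 3.3 Some useful tools

The first tool says that few singular values are close to $1$. For $0<\gamma<1$ put

$$\ell=2^{-8/\gamma^2},\qquad J=\Big[\frac{1-\ell}2,\frac{1+\ell}2\Big]. \tag{7}$$

**Lemma 3.3.** *If $\gamma n\ge2$, then the probability that at least $\gamma n$ of the $\lambda_j$ lie in $J$ is at most $2^{-n^2}$.*

*Proof.* On this event at least $\gamma^2n^2/4$ of the factors $|\lambda_i-\lambda_j|$ in (5) are at most $\ell$, and the others are at most $1$. So the probability is at most $\ell^{\gamma^2n^2/4}/Z_n\le2^{-n^2}$. □

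We recall two concentration inequalities without proof.

**Lemma 3.4** (see [13] and Theorem 5.17 in [18]).

*(a) If $g$ is a Gaussian vector and $Y$ is a $\Lambda$-Lipschitz function of $g$, then each of $\Pr(Y\ge\mathbb EY+t)$ and $\Pr(Y\le\mathbb EY-t)$ is at most $\exp(-t^2/(2\Lambda^2))$.*

*(b) Let $Y$ be a function of the first $k<n$ columns of $U$ and $V$ that is $\Lambda$-Lipschitz in the Frobenius norm. Then $\Pr(|Y-\mathbb EY|\ge t)\le2\exp(-c_1nt^2/\Lambda^2)$, where $c_1>0$ is an absolute constant.*

The constant $2/\pi$ enters through the next lemma.

**Lemma 3.5.** *One has*

$$|\omega(a,y)-\omega(a',y')|\le(\|a\|+\|a'\|)\|a-a'\|+(\|y\|+\|y'\|)\|y-y'\|. \tag{8}$$

*If $a,y$ are independent uniformly distributed unit vectors, then $\mathbb E\,\omega(a,y)\to2/\pi$ as $n\to\infty$.*

*Proof.* The left-hand side of (8) is at most $\sum_i|a_i^2-a_i'^2|+\sum_i|y_i^2-y_i'^2|$, and the Cauchy–Schwarz inequality applies.

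Next, $\mathbb E\,\omega(a,y)=\mathbb E(na_1^2-ny_1^2)_+$. The variables $\sqrt n\,a_1$ and $\sqrt n\,y_1$ have bounded fourth moments and converge in law to independent standard normal variables $\xi,\xi'$. Since $\xi-\xi'$ and $\xi+\xi'$ are independent, the limit is

$$\tfrac12\,\mathbb E|\xi-\xi'|\ \mathbb E|\xi+\xi'|=\frac2\pi .\qquad\square$$

## 4 Analysis for a small handicap

Throughout this section $0<\eta<1/10$ is fixed.

### 4.1 A lower bound for $p_n(\kappa)$

If $\|C\|$ is slightly larger than $1$, the vectors that $C$ expands typically lie near a subspace of small dimension. We first control $\omega$ on such a subspace.

**Lemma 4.1.** *There is $\gamma=\gamma(\eta)\in(0,1/2)$ with the following property. Let $k=\lceil\gamma n\rceil$ and let $n$ be large. With probability at least $1/2$,*

$$\omega(Vw,Uw)\ge\Big(\frac2\pi-\eta\Big)\|w\|^2 \tag{9}$$

*for all $w\in\mathbb R^n$ supported on the first $k$ coordinates.*

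*Proof.* By homogeneity it suffices to consider unit vectors. Fix such a vector $w$. Then $Vw$ and $Uw$ are independent uniform unit vectors, and by (8) the function $\omega(Vw,Uw)$ is $\sqrt8$-Lipschitz in $(U,V)$. For large $n$ its mean is at least $2/\pi-\eta/4$. By Lemma 3.4(b), it is smaller than $2/\pi-\eta/2$ with probability at most $2\exp(-c_1\eta^2n/128)$.

The unit sphere of $\mathbb R^k$ has an $(\eta/12)$-net with at most $(36/\eta)^k$ points. Choose $\gamma$ such that $\gamma\log(36/\eta)\le c_1\eta^2/256$. Then, with probability tending to $1$, the value at every point of the net is at least $2/\pi-\eta/2$. By (8), passing from the net to the whole sphere loses at most $\eta/3$. □

**Lemma 4.2.** *For all sufficiently small $\kappa>0$,*

$$\liminf_{n\to\infty}\frac{\log p_n(\kappa)}{n^2}\ge-\frac{\log2}2+\Big(\frac2\pi-3\eta\Big)\kappa .$$

*Proof.* Take $\gamma$ and $k$ from Lemma 4.1, and $\ell$ and $J$ from (7). Put

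$$\rho=4\kappa\Big(\frac2\pi-2\eta\Big),\qquad t=\frac{1+\rho}{2+\rho},$$

and let $\kappa$ be so small that $t\in J$. Consider the event that all $\lambda_j\le t$, that fewer than $\gamma n$ of them lie in $J$, and that (9) holds. By Lemmas 3.2, 3.3 and 4.1 and the independence in (6), its probability is at least

$$\tfrac12\big(F_n(t)-2^{-n^2}\big)\ge\tfrac14F_n(t)$$

for large $n$. On this event,

$$\sigma_1^2\le1+\rho,\qquad\sigma_j^2\le1-\ell\quad(j>k). \tag{10}$$

We show that (3) holds on this event. Let $a=Vz$ be a unit vector and $y=Ca=U\Sigma z$. We may assume $\|y\|>1$, that is, $\sum_j(\sigma_j^2-1)z_j^2>0$. The positive terms of this sum add up to at most $\rho$. Hence

$$\sum_j|\sigma_j^2-1|\,z_j^2\le2\rho .$$

Let $w$ be obtained from $z$ by setting the coordinates $j>k$ to zero. Using (10) and $(\sigma_j-1)^2\le|\sigma_j^2-1|$, we get

$$\|z-w\|^2\le\frac{2\rho}\ell,\qquad\|\Sigma z-z\|^2\le2\rho .$$

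Thus $\|w\|^2\ge1-2\rho/\ell$, and both $\|a-Vw\|$ and $\|y-Uw\|$ are at most $2\sqrt{2\rho/\ell}$. The number $\ell$ depends only on $\eta$. So if $\kappa$ is small enough in terms of $\eta$, then (8) and (9) give $\omega(a,y)\ge2/\pi-2\eta$. Consequently

$$\|y\|^2-1\le\rho\le4\kappa\,\omega(a,y),$$

which is (3).

We conclude that $p_n(\kappa)\ge F_n(t)/4$. Since $\frac12\log(2t)=\rho/4+O(\rho^2)$, the result follows from Lemma 3.2. □

### 4.2 An upper bound for $p_n(\kappa)$

By (4), a matrix in $\mathcal B_n(\kappa)$ could have squared singular values as large as $1+4\kappa$. We show that many values noticeably above $1+8\kappa/\pi$ force improbable singular vectors, while a few such values hardly change the measure.

**Lemma 4.3.** *For all sufficiently small $\kappa>0$,*

$$\limsup_{n\to\infty}\frac{\log p_n(\kappa)}{n^2}\le-\frac{\log2}2+\Big(\frac2\pi+5\eta\Big)\kappa .$$

*Proof.* Put $\beta=8/(c_1\eta^2)$. Choose $\gamma\in(0,1)$ with $\beta\gamma\log(1/\eta)\le\eta$, and take $\ell$ and $J$ from (7). Assume that

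$$\kappa\le\ell/2,\qquad2\beta\kappa/\ell\le\eta .$$

Define

$$\rho=4\kappa\Big(\frac2\pi+2\eta\Big),\quad t=\frac{1+\rho}{2+\rho},\quad t'=\frac{1+4\kappa}{2+4\kappa},\quad k=\lceil\beta\kappa n\rceil .$$

Then $\frac12<t<t'\le\frac12+\kappa$, so $t,t'\in J$. Also $k<n$ for large $n$. If $C\in\mathcal B_n(\kappa)$, then all $\lambda_j\le t'$ by (4). We distinguish two cases.

*Case 1: at least $k$ of the $\lambda_j$ exceed $t$.* Then $\sigma_j^2>1+\rho$ for $j\le k$. Applying (3) to $a=V_j$ gives

$$\rho<4\kappa\,\omega(V_j,\sigma_jU_j)\le4\kappa\,\omega(V_j,U_j).$$

Hence $Y=\frac1k\sum_{j\le k}\omega(V_j,U_j)$ exceeds $2/\pi+2\eta$. By Lemma 3.5, the function $Y$ is $\sqrt{8/k}$-Lipschitz, and its mean is at most $2/\pi+\eta$ for large $n$. It is independent of $\Sigma$. So this case contributes to $p_n(\kappa)$ at most

$$2e^{-c_1\eta^2nk/8}F_n(t')\le2e^{-\kappa n^2}\Big(\frac12+\kappa\Big)^{n^2/2}\le2\cdot2^{-n^2/2}. \tag{11}$$

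*Case 2: fewer than $k$ of the $\lambda_j$ exceed $t$.* By Lemma 3.3 we may also assume, at the cost of $2^{-n^2}$, that fewer than $\gamma n$ of them lie in $J$. Let $E\subseteq[0,t']^n$ be the set of vectors $\lambda$ with these two properties. Define

$$\varphi(x)=\begin{cases}x,&x\le t,\\ t+\eta(x-t),&x>t.\end{cases}$$

Applied to each coordinate, $\varphi$ maps $E$ injectively into $[0,t+\eta\kappa]^n$.

For $\lambda\in E$ we compare $f(\lambda)$ with $f(\varphi(\lambda))\prod_j\varphi'(\lambda_j)$. Only factors that involve an index $i$ with $\lambda_i>t$ change, and there are at most $\beta\kappa n$ such indices. For each of them,

$$\frac{\psi(\lambda_i)}{\psi(\varphi(\lambda_i))\,\varphi'(\lambda_i)}\le\frac2\eta,\qquad
\frac{|\lambda_i-\lambda_j|}{|\varphi(\lambda_i)-\varphi(\lambda_j)|}\le\begin{cases}1/\eta,&\lambda_j\in J,\\ 1+2\kappa/\ell,&\lambda_j\notin J.\end{cases}$$

In the last line we used that $\lambda_j\notin J$ implies $\lambda_j\le t-\ell/2$. The ratio of the two expressions is therefore at most

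$$\exp\Big(\beta\kappa n^2\Big(\gamma\log\frac1\eta+\frac{2\kappa}\ell\Big)+O(n)\Big)\le\exp\big(2\eta\kappa n^2+O(n)\big).$$

Integrate over $E$ and change variables. Using Lemma 3.2 and $t\le\frac12+\frac\rho4$, we obtain

$$\Pr(\lambda\in E)\le e^{2\eta\kappa n^2+O(n)}F_n(t+\eta\kappa)\le2^{-n^2/2}\exp\Big(\Big(\frac2\pi+5\eta\Big)\kappa n^2+O(n)\Big).$$

Adding (11) and the discarded probability $2^{-n^2}$ proves the lemma. □

## 5 Analysis for an unbounded handicap

### 5.1 A lower bound for $p_n(\infty)$

Fix $r>1$ with $r^2<16/15$. Let $\Pr_r$ be the law of $C$ conditioned on $\|C\|\le r$, and let $f_r$ be its density. This law is still invariant under orthogonal multiplication on either side. We show that it is concentrated on $\mathcal B_n(\infty)$.

**Lemma 5.1.** *The first column $q$ of $C$ satisfies*

$${\Pr}_r(\|q\|\ge1)\le\big(4r^{-2}(1-r^{-2})\big)^{n/2}.$$

*Proof.* For $\|q\|<r$ put $T=(I-qq^T/r^2)^{1/2}$, and write $C=[\,q\ \ TZ\,]$ with $Z\in\mathbb R^{n\times(n-1)}$. Then $\|C\|\le r$ is equivalent to $\|Z\|\le r$. The Jacobian of this substitution is $(1-\|q\|^2/r^2)^{(n-1)/2}$. With the positive semidefinite matrix $H=r^2I-ZZ^T$, we have

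$$\det(I+CC^T)=\det\big((1+r^2)I-THT\big)=\det\big((1+r^2)I-H^{1/2}T^2H^{1/2}\big).$$

For fixed $Z$, this is nondecreasing as $q$ moves outward along a ray. So the density of $\zeta=\|q\|^2/r^2$ is $\zeta^{n/2-1}(1-\zeta)^{(n-1)/2}$ times a nonincreasing function.

It follows that $\zeta$ is stochastically smaller than $X/(X+Y)$, where $X,Y$ are independent chi-square variables with $n$ degrees of freedom. Put $\alpha=r^{-2}>1/2$ and $\theta=(2\alpha-1)/(4\alpha(1-\alpha))$. Markov's inequality gives

$$\Pr\Big(\frac X{X+Y}\ge\alpha\Big)\le\mathbb E\,e^{\theta((1-\alpha)X-\alpha Y)}=(4\alpha(1-\alpha))^{n/2}.\qquad\square$$

**Lemma 5.2.** *One has $\Pr_r(C\in\mathcal B_n(\infty))\to1$ as $n\to\infty$. Consequently*

$$\liminf_{n\to\infty}\frac{\log p_n(\infty)}{n^2}\ge\frac12\log\frac{16}{31}.$$

*Proof.* Let $N$ be the number of real eigenvalues of $C$ in $[1,\infty)$. The change of variables in [14, Section 3] applies to any density that is invariant under orthogonal similarity. It gives

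$$\mathbb E_rN=\frac{\Omega_n}2\int_1^\infty\!\!\iint|\det(xI-C_1)|\ f_r\begin{pmatrix}x&z^T\\0&C_1\end{pmatrix}dz\,dC_1\,dx, \tag{12}$$

where $\Omega_n$ is the area of the unit sphere in $\mathbb R^n$. By the left invariance of $f_r$, we may replace $C_1$ in the determinant by $OC_1$ and average over a uniformly distributed orthogonal matrix $O$ of order $n-1$.

Expand $\det(xI-OC_1)$ in the principal minors of $OC_1$. Distinct principal minors are orthogonal in $L^2$, because the law of $OC_1$ is invariant under sign changes of rows. On the support of $f_r$ we have $\|C_1\|\le r$. By the Cauchy–Binet formula and invariance under row permutations, a principal minor of order $j$ then has second moment at most $r^{2j}/\binom{n-1}j$. Hence, for $x\ge1$,

$$\mathbb E_O\det(xI-OC_1)^2\le\sum_{j=0}^{n-1}x^{2(n-1-j)}r^{2j}\le n\,r^{2n}x^{2(n-1)} .$$

If $|\det(xI-C_1)|$ is replaced by $x^{n-1}$, the right-hand side of (12) becomes $\frac12\Pr_r(\|q\|\ge1)$, by polar coordinates in the first column. So Lemma 5.1 yields

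$$\mathbb E_rN\le\sqrt n\,r^n\,{\Pr}_r(\|q\|\ge1)\le\sqrt n\,\big(4(1-r^{-2})\big)^{n/2}.$$

For each of the $2^n$ diagonal matrices $S$ with diagonal entries $\pm1$, the matrix $SC$ has the same law as $C$. The probability that some $SC$ has a real eigenvalue in $[1,\infty)$ is therefore at most $\sqrt n\,(16(1-r^{-2}))^{n/2}$. This tends to $0$ because $r^2<16/15$.

Suppose that there is no such eigenvalue. Then $\det(I-SC)>0$ for all these $S$. The determinant is affine in each diagonal entry of $S$, so it is positive for every diagonal $S$ with entries in $[-1,1]$. If $\omega(a,Ca)=0$, then $a=SCa$ for such an $S$, and so $a=0$. Thus $\omega(a,Ca)$ has a positive minimum on the unit sphere, and (3) holds for some finite $\kappa$.

Hence $p_n(\infty)\ge\frac12F_n(r^2/(1+r^2))$ for large $n$. Apply Lemma 3.2 and let $r^2$ tend to $16/15$. □

### 5.2 An upper bound for $p_n(\infty)$

The norm bound (4) gives no information when $\kappa=\infty$. We use instead an induction on the order, for which we need two lemmas.

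**Lemma 5.3.** *There is $c>0$ such that the following holds for large $n$. With probability at least $1-e^{-cn^2}$, a Gaussian matrix $A$ of order $n$ has this property: for a Gaussian vector $g$, the vector $w=A^{-1}g$ satisfies*

$${\Pr}_g\Big(\#\{i:|w_i|<40/\sqrt n\}>n/4\Big)\le e^{-cn}. \tag{13}$$

*Proof.* Let $\vartheta(x)=\min\{1,(2-|x|)_+\}$, $\delta=10^{-8}$ and $k=\lceil\delta n/2\rceil$.

By the quarter-circle law [19], the singular values of $A/\sqrt n$ have the limiting density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. So $\sum_j\vartheta\big(\sigma_j(A)/(\delta\sqrt n)\big)$ has mean at least $0.55\,\delta n$ for large $n$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so this sum is $(1/\delta)$-Lipschitz. By Lemma 3.4(a), with probability at least $1-e^{-cn^2}$, the $k$ smallest singular values of $A$ are at most $2\delta\sqrt n$.

Let $\Pi$ be the orthogonal projection onto the span of the corresponding right singular vectors. It is a uniformly distributed projection of rank $k$. The entry $\Pi_{ii}$ has a beta distribution with mean $k/n$ and variance at most $2k/n^2$. Put

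$$Y=\Big(\sum_i\big(\sqrt{\Pi_{ii}}-\sqrt{k/n}\big)^2\Big)^{1/2}.$$

Then $\mathbb EY^2\le(n/k)\sum_i\operatorname{Var}\Pi_{ii}\le2$, and $Y$ is a $1$-Lipschitz function of the $k$ singular vectors. If more than $n/20$ indices have $\Pi_{ii}<k/(4n)$, then $Y^2\ge k/80$. By Lemma 3.4(b), this has probability at most $e^{-cn^2}$.

Fix $A$ outside the two exceptional events, and put $\tau=1/(2\delta\sqrt n)$. The covariance matrix of $w$ dominates $\tau^2\Pi$. So $w$ has the law of $\tau\Pi g'+w'$, where $g'$ is Gaussian and $w'$ is independent of $g'$. Condition on $w'$. For all but $n/20$ indices, $w_i$ is normal with variance at least $1/(32\delta n)$, and therefore

$$\Pr\big(|w_i|\le80/\sqrt n\big)\le160\sqrt{16\delta/\pi}<\tfrac1{20}.$$

Thus $\sum_i\vartheta(\sqrt n\,w_i/40)$ has conditional mean at most $n/10$. This sum bounds the count in (13), and it is Lipschitz in $g'$ with constant $\sqrt n/(80\delta)$. Lemma 3.4(a) now gives (13). □

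**Lemma 5.4.** *Let $L\subseteq\mathbb R^{2n}$ be a subspace of dimension $d\ge n/2$, and let $h\in\mathbb R^{2n}$ be Gaussian. Then*

$$W=\max\{h^Tz:z\in L,\ \|z\|_\infty\le1\}$$

*satisfies $\Pr(W\le n/10)\le e^{-n/500}$.*

*Proof.* By Vaaler's theorem [20], the section $L\cap[-1,1]^{2n}$ has $d$-dimensional volume at least $2^d$. A Euclidean ball of that volume has radius at least $2\sqrt{d/(2\pi\mathrm e)}$. By Urysohn's inequality [13], balls have the least mean width among convex bodies of given volume. A Gaussian vector in $\mathbb R^d$ has mean norm at least $\sqrt{2d/\pi}$. Hence

$$\mathbb EW\ge\frac{2d}{\pi\sqrt{\mathrm e}}\ge0.19\,n .$$

Since $W$ is $\sqrt{2n}$-Lipschitz in $h$, the result follows from Lemma 3.4(a). □

**Lemma 5.5.** *There is $c>0$ such that $p_n(\infty)\le e^{-cn^2}$ for all large $n$.*

*Proof.* Let $C=A^{-1}B$ have order $n+1$. Multiply $A$ and $B$ from the left by an orthogonal matrix that depends only on the last column of $A$ and maps it to the last coordinate axis. This does not change $C$, and it gives

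$$A=\begin{pmatrix}A'&0\\-h_2^T&\chi\end{pmatrix},\qquad B=\begin{pmatrix}B'&g\\h_1^T&m\end{pmatrix}.$$

Here $\chi>0$, the variable $\chi^2$ is chi-square with $n+1$ degrees of freedom, the other nonzero blocks are Gaussian, and all blocks are independent. Put $C'=A'^{-1}B'$, $w=A'^{-1}g$ and $h=(h_1,h_2)$. For $a=(a',a_{n+1})$, the vector $Ca=(y',y_{n+1})$ is given by

$$y'=C'a'+a_{n+1}w,\qquad\chi\,y_{n+1}=h_1^Ta'+h_2^Ty'+m\,a_{n+1}. \tag{14}$$

Suppose that $C\in\mathcal B_{n+1}(\infty)$. Taking $a_{n+1}=0$ in (3) shows that $C'\in\mathcal B_n(\infty)$.

Next, let $z=(a',C'a')$ satisfy

$$|a_i'|+|(C'a')_i|\le|w_i|,\qquad i=1,\dots,n. \tag{15}$$

For $a=(\pm a',1)$ we then have $|y_i|\ge|a_i|$ for all $i\le n$. If also $|y_{n+1}|>1$, then $\omega(a,Ca)=0$ and $\|Ca\|>\|a\|$, which contradicts (3). So (14) gives $|\pm h^Tz+h_2^Tw+m|\le\chi$ for both signs. Hence

$$h^Tz\le\chi\qquad\text{whenever (15) holds.} \tag{16}$$

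Let $\mathcal I=\{i:|w_i|<40/\sqrt n\}$. Let $L$ be the space of all vectors $(a',C'a')$ with $a'_i=(C'a')_i=0$ for $i\in\mathcal I$. It does not depend on $h$, and its dimension is at least $n-2|\mathcal I|$. Every $z\in L$ with $\|z\|_\infty\le20/\sqrt n$ satisfies (15). With $W$ defined as in Lemma 5.4, inequality (16) gives $20W\le\chi\sqrt n$. Therefore one of the following occurs:

- $|\mathcal I|>n/4$;
- $|\mathcal I|\le n/4$ and $W\le n/10$;
- $\chi>2\sqrt n$.

Condition on $(A',B')$, and suppose that $A'$ has property (13). By (13), Lemma 5.4 and Lemma 3.4(a), these three events have total probability at most $e^{-cn}$. Since $C'$ is a function of $(A',B')$ and has the law considered in Section 2.3, Lemma 5.3 yields

$$p_{n+1}(\infty)\le e^{-cn^2}+e^{-cn}p_n(\infty)$$

for all large $n$. Iterating from the order $\lfloor n/2\rfloor$ gives $p_n(\infty)\le(n+1)e^{-c\lfloor n/2\rfloor^2}$, which proves the lemma. □

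## 6 Rescaling and the main results

By (2), the rescaled pair $(QD,RD)$ has the matrix $D^{-1}CD$. We first show that no fixed rescaling makes a norm bound more probable.

**Lemma 6.1** (the (B)-theorem [15]). *Let $K\subseteq\mathbb R^N$ be a convex body with $K=-K$. Then the standard Gaussian measure of $\operatorname{diag}(e^{t_1},\dots,e^{t_N})K$ is a log-concave function of $(t_1,\dots,t_N)$.*

**Lemma 6.2.** *For every positive diagonal matrix $D$ and every $r>0$,*

$$\Pr(\|D^{-1}CD\|\le r)\le\Pr(\|C\|\le r).$$

*Proof.* We may assume that $D=\operatorname{diag}(d)$ has determinant $1$. Let $X$ be a nonsingular matrix, and condition on $A$ in $C=A^{-1}B$. The set $K=\{B:\|XA^{-1}B\|\le r\}$ is a symmetric convex body that is invariant under permutations of columns.

By Lemma 6.1, $\Pr_B(BD\in K)$ is a log-concave function of the vector $\log d$. It is also invariant under permutations of this vector. The average of all these permutations is $0$, so $\Pr_B(BD\in K)\le\Pr_B(B\in K)$. Integrating over $A$, we obtain

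$$\Pr(\|XCD\|\le r)\le\Pr(\|XC\|\le r).$$

We use this inequality twice, with a transposition in between:

$$\Pr(\|D^{-1}CD\|\le r)\le\Pr(\|D^{-1}C\|\le r)=\Pr(\|CD^{-1}\|\le r)\le\Pr(\|C\|\le r).\qquad\square$$

**Lemma 6.3.** *For every fixed $\kappa_1\ge0$,*

$$\Pr(\kappa^*\le\kappa_1)\le\Big(\frac{1+4\kappa_1}{2+4\kappa_1}\Big)^{n^2/2}e^{O(n\log n)} .$$

*Proof.* The reciprocal of the norm of a row of $A^{-1}$ is the distance of a column of $A$ from the span of the other columns. This distance is the absolute value of a standard normal variable. So every entry of $C=A^{-1}B$ has the standard Cauchy distribution. Outside an event of probability at most $n^2e^{-n^2}$, we therefore have $|C_{ij}|\ge e^{-n^2}$ for all $i,j$. This exceptional probability is within the claimed bound.

Put $r=\sqrt{1+4\kappa_1}$. If $\kappa^*\le\kappa_1$, then by (4) there is $D=\operatorname{diag}(d)$ with $\min_id_i=1$ and $\|D^{-1}CD\|\le re^{1/n}$. Since $|C_{ij}|\,d_j/d_i\le re^{1/n}$, we get

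$$0\le\log d_j\le n^2+1+\log r .$$

Round each $\log d_j$ down to a multiple of $1/n$. This multiplies $\|D^{-1}CD\|$ by at most $e^{1/n}$, and it leaves only $e^{O(n\log n)}$ possible matrices $D$. For each of them, Lemmas 6.2 and 3.2 give

$$\Pr\big(\|D^{-1}CD\|\le re^{2/n}\big)\le\Big(\frac{e^{4/n}r^2}{1+r^2}\Big)^{n^2/2}=e^{2n}\Big(\frac{r^2}{1+r^2}\Big)^{n^2/2}.$$

Summing over these matrices proves the lemma. □

We can now state the main results.

**Theorem 6.4.** *(a) For every $\eta>0$ there is $\kappa_0>0$ such that, for each fixed $\kappa\in(0,\kappa_0]$ and all sufficiently large $n$,*

$$\exp\Big(\Big(\frac2\pi-\eta\Big)\kappa n^2\Big)\le\frac{p_n(\kappa)}{p_n(0)}\le\exp\Big(\Big(\frac2\pi+\eta\Big)\kappa n^2\Big).$$

*(b) There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*

$$\Big(\frac{16}{31}\Big)^{n^2/2+o(n^2)}\le p_n(\infty)\le e^{-cn^2}.$$

*(c) The rescaled monotone pairs, and more generally the pairs with $\kappa^*=0$, have measure $2^{-n^2/2+O(n\log n)}$.*

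*Proof.* Part (a) follows from Lemma 3.2 and from Lemmas 4.2 and 4.3, applied with a sufficiently small value of their parameter. Part (b) combines Lemmas 5.2 and 5.5. In part (c), the lower bound is $p_n(0)$ and the upper bound is Lemma 6.3 with $\kappa_1=0$. □

Almost surely $R$ is nonsingular and no principal minor of $-R^{-1}Q$ vanishes. Every $P$-matrix is a $P_*$-matrix, and every $P_*$-matrix has nonnegative principal minors [2]. Hence part (b) also estimates the probability that $-R^{-1}Q$ is a $P$-matrix. This is the probability that a Gaussian HLCP has a unique solution for every $b$.

**Theorem 6.5.** *For every $\kappa\in(0,\infty]$ there are $\kappa_1>0$ and $c>0$ such that, for independent Gaussian $Q,R$ and all sufficiently large $n$,*

$$\Pr\big(\kappa^*(Q,R)\le\kappa_1\ \big|\ (Q,R)\text{ is a }P_*(\kappa)\text{-pair}\big)\le e^{-cn^2}.$$

*For $\kappa=\infty$ one may take any $\kappa_1<1/60$. For each $\alpha\in(0,2/\pi)$ one may take $\kappa_1=\alpha\kappa$, provided that $\kappa$ is sufficiently small in terms of $\alpha$.*

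*Proof.* The conditional probability is at most $\Pr(\kappa^*\le\kappa_1)/p_n(\kappa)$. Since $(1+4\kappa_1)/(2+4\kappa_1)\le\frac12+\kappa_1$, Lemmas 6.3 and 3.2 give

$$\Pr(\kappa^*\le\kappa_1)\le p_n(0)\exp\big(\kappa_1n^2+O(n\log n)\big).$$

Theorem 6.4(a) with $\eta<2/\pi-\alpha$ proves the assertion for small $\kappa$. Since $p_n(\kappa)$ is nondecreasing in $\kappa$, the first assertion follows for every $\kappa>0$. Finally, $\kappa_1<1/60$ is equivalent to $(1+4\kappa_1)/(2+4\kappa_1)<16/31$. So the assertion for $\kappa=\infty$ follows from Lemma 6.3 and Theorem 6.4(b). □

## 7 Concluding remarks and further research

We have shown that the $P_*(\kappa)$-pairs form a topological ball whose measure, for every fixed $\kappa>0$ and large $n$, exceeds that of the monotone pairs by a factor exponential in $n^2$. Diagonal rescaling accounts for a factor of at most $e^{O(n\log n)}$. With respect to the invariant measure, almost all large problems covered by an analysis such as that of [1] are therefore not monotone in any choice of units. Test problems made by rescaling monotone problems, or from triangular $P$-matrices, sample a negligible part of the class.

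Our estimates are asymptotic, and several questions remain open. We have not proved that $n^{-2}\log p_n(\kappa)$ converges for a fixed $\kappa>0$, and we have determined its upper and lower limits only to first order at $\kappa=0$. It would be interesting to find the exact exponent of $p_n(\infty)$ and to decide whether the exponents for finite $\kappa$ tend to it. Another question is whether the bound $2/\pi$ on $\alpha$ in Theorem 6.5 can be replaced by $1$.
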